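# LoopDuel: Hellinger Convergence Determines the Worst-Case Cost of Lossless Black-Box Decoding for Looped Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Looped Transformer runs a shared block $R$ times for every token. Pipelined self-speculative decoding hides part of this cost by drafting from early readouts. We determine, up to constant factors, how much can be hidden in the worst case by a decoder with black-box access to those readouts. Suppose that the mean squared Hellinger distance between the readouts at depths $r$ and $R$ is at most a non-increasing function $\psi(r)$, with $\psi(0)=1$. Define

$$A=\sum_{r=1}^{R}\psi(r-1),\qquad \Lambda=\sum_{r=1}^{R}\sqrt{\psi(r-1)/r}.$$

We propose LoopDuel, a training-free decoder that samples exactly from the full-depth model. For $0<\varepsilon\le1$ and outputs of at least $80R/\varepsilon$ tokens, its expected cost per token is $O(A/\varepsilon^3)$ serial steps, $O(\Lambda^2/\varepsilon^3)$ reads of a per-depth KV cache, and at most $(1+\varepsilon)R$ evaluations of the shared block. For fixed $\varepsilon$ and large vocabularies, all three orders are optimal in the worst case. For untruncated softmax sampling, steps and reads per token stay bounded as $R$ grows if the logits converge at rate $r^{-\alpha}$ with $\alpha>1/2$. The exponent $1/2$ cannot be lowered by any decoder using polynomial arithmetic. The results are theoretical, and the constants are large.

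## 1 Introduction

Looped Transformers (Geiping et al., 2025; Zhu et al., 2025) gain depth by reusing one block of layers. Ordinary decoding pays for this depth three times. Each token takes $R$ serial steps, reads $R$ separate key-value (KV) caches, and uses the arithmetic of $R$ block evaluations.

LoopSpec (Cho et al., 2026) reduces the first cost by starting the next token from an early readout. Its analysis assumes that the total variation (TV) distance to the final readout decays as $\beta r^{-\alpha}$. With its two proposal depths optimized, the resulting bound is of order $R^{1/(\alpha^2+\alpha+1)}$ steps per token, or about $R^{0.32}$ at the fitted $\alpha=1.03$. It still reads at least $R$ caches per token, and such traffic limits pipelined decoders at long contexts (Fu et al., 2026).

This raises a basic question. How quickly must the readouts converge for additional loops to cost arithmetic alone, with bounded latency and memory traffic per token?

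We answer this question in a black-box model of decoding. A verifier that corrects one draft token at a time rejects at a rate that is linear in the logit error. LoopDuel instead drafts a second copy of a run of tokens with small probability, and chooses between the copies with a biased coin. This choice corrects small errors exactly, without a rejection. The pipeline stalls only when a likelihood ratio leaves a fixed band, which happens at a rate quadratic in the error. The correction also preserves the rule by which a draft stops, so it can be nested across depths and analyzed along the target sequence alone.

Our contributions are as follows.

- We give an exact decoder whose steps and cache reads on long outputs are governed by the mean squared Hellinger distance. Its arithmetic is within a factor $1+\varepsilon$ of ordinary decoding. No independence between positions is assumed (Theorem 1).
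- We prove matching worst-case lower bounds for adaptive black-box decoders, including those that use trees, when the vocabulary is large relative to the arithmetic budget. The same bounds settle the worst-case cost under LoopSpec's TV assumption (Theorem 2).
- For untruncated softmax sampling with polynomial arithmetic, we identify $1/2$ as the critical exponent of logit convergence. Pipelines that correct a single draft token by token have critical exponent at least $1$ (Theorem 3 and the discussion after it).

## 2 Related Work

**Speculative Decoding.** Token-level rejection sampling (Leviathan et al., 2023; Chen et al., 2023) rejects with probability equal to the TV distance. Several drafts can remove rejections altogether for sufficiently close distributions (Sun et al., 2023; Khisti et al., 2025). Block verification (Sun et al., 2025) treats a draft jointly. Anari et al. (2025) obtain a quadratic gain from sequence-level verification for any-order autoregressive and diffusion oracles, with a logarithmic overhead in queries. That gain is the closest precedent for ours. Mohri et al. (2025) optimize hierarchies of token-level verifiers under independent acceptances. Pankratov and Alistarh (2025) and Pan (2026) bound the progress of a single verification call.

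The two-sample identity in Section 4.1 is a form of the one behind tournament sampling for watermarks (Dathathri et al., 2024). Our verification periods follow the square-root allocation familiar from checkpointing (Young, 1974) and multilevel Monte Carlo (Giles, 2008). What is new is their use on stopped sequences at all depths of a pipeline, and the resulting tight bounds.

**Looped Transformers.** SPEED (Hooper et al., 2023), LoopSpec and WaveFront (Ha and Kim, 2026) overlap the loops of successive tokens. LoopSkim (Xiao and Li, 2026) and FastLoop (Berghaus et al., 2026) correct individual tokens at many depths using shared Gumbel noise. Li and Ni (2026) pipeline block drafters, and we adopt their view of decoding as the evaluation of a lattice of cells. We know of no earlier matching bounds for steps, cache reads and arithmetic together.

## 3 Preliminaries

### 3.1 Looped Transformers and Decoding Cost

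Let $\mathcal V$ be a finite vocabulary with at least two tokens. A *model* specifies a next-token distribution $p_r(\cdot\mid x)$ for every finite prefix $x$ and depth $1\le r\le R$. The prompt is part of the model. A *workload* is a distribution over models, such as the one induced by a random prompt.

A decoder learns about the model only by evaluating *cells*. The cell $(x,r)$ reveals $p_r(\cdot\mid x)$. In one *step*, the decoder adaptively chooses a finite set of new cells, subject to the dependencies of the architecture:

1. If $r>1$, the cell $(x,r-1)$ must have been evaluated in an earlier step.
2. If $x=x'v$ for a token $v$, the cell $(x',r)$ must be evaluated in the same step or earlier.

A decoder is *lossless* if, on every model, it halts almost surely and outputs $n$ tokens with the autoregressive law of $p_R$. We measure three expected totals, each divided by $n$.

- $\mathsf{Steps}$ counts steps. Each step loads the shared weights once.
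- $\mathsf{Reads}$ counts the distinct depths in each step, summed over steps. This models long contexts, where cells of equal depth share one read of that depth's KV cache.
- $\mathsf{Work}$ counts cells.

Ordinary decoding has $\mathsf{Steps}=\mathsf{Reads}=\mathsf{Work}=R$.

### 3.2 Convergence Envelopes

The squared Hellinger distance is $H^2(p,q)=\frac12\sum_v(\sqrt{p(v)}-\sqrt{q(v)})^2$. An *envelope* is a non-increasing function $\psi$ on $\{0,\dots,R\}$ with $\psi(0)=1$ and $\psi(R)=0$. A workload *obeys* $\psi$ if, for $X$ generated by $p_R$,

$$\frac1n\sum_{i=1}^n\mathbb E\,H^2\big(p_r(\cdot\mid X_{<i}),\,p_R(\cdot\mid X_{<i})\big)\le\psi(r)\qquad(1\le r\le R).\tag{1}$$

Since $H^2$ is at most both TV and the KL divergence, an envelope for either of those suffices. We define $A$ and $\Lambda$ as in the abstract. Monotonicity and Cauchy–Schwarz give

$$1\le A\le\Lambda^2\le(1+\ln R)A.$$

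We write $\langle p,m\rangle=\sum_vp(v)m(v)$.

## 4 LoopDuel: Pipelined Decoding by Selection between Drafts

We first describe the selection rule, then apply it at one depth, and finally nest and pipeline it. Throughout, $0<\delta\le1/20$ and $\kappa=\delta/5$.

### 4.1 Observation: An Occasional Second Draft Absorbs Small Errors

Let $\nu$ and $\mu=f\nu$ be probability distributions with $|f-1|\le\delta/2$. With probability $1-\delta$, return one sample from $\nu$. Otherwise, draw independent samples $Y_1,Y_2\sim\nu$ and hold a *duel*: return $Y_1$ with probability

$$\frac12+\frac{f(Y_1)-f(Y_2)}{2\delta},\tag{2}$$

and $Y_2$ otherwise. Because $\mathbb E_\nu f=1$, the probability of returning $y$ is

$$(1-\delta)\nu(y)+2\delta\,\nu(y)\left(\frac12+\frac{f(y)-1}{2\delta}\right)=\mu(y).\tag{3}$$

The output is exact and is always one of the drafts.

### 4.2 Verification at a Single Depth

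Likelihood ratios of token sequences need not be close to one, so we stop each draft before its ratio moves too far. Let $q$ and $p$ be a shallower and a deeper readout at the current prefix. Define

$$S=\{v:|p(v)-q(v)|\le\kappa q(v)\},\qquad\theta=\min\{1,\,|p(S)-q(S)|/\kappa\}.$$

On $S$, set $g=p/q-1$ and $m=\theta$, reading $0/0$ as $1$. Outside $S$, set $g=0$ and $m=1$. Then

$$|g|\le\kappa,\qquad|\langle p,m\rangle-\langle q,m\rangle|=(1-\theta)|p(S)-q(S)|\le\kappa\theta\le\kappa\langle q,m\rangle.\tag{4}$$

To *scan* a draft, start with $f=1$ and process its tokens in order. *Mark* the token $v$ with probability $m(v)$. Multiply $f$ by $\langle p,m\rangle/\langle q,m\rangle$ if it is marked, and by $1+g(v)$ otherwise. The token *breaks* if it is marked or if now $|f-1|>\kappa$. The scan ends at the first break or at the end of the draft. By (4), its final value satisfies

$$|f-1|\le2\kappa+\kappa^2\le\delta/2.\tag{5}$$

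### 4.3 Nested Verification and Pipelining

Choose depths $d_0<\dots<d_K=R$ and powers of two $1=L_0\le\dots\le L_K$ such that $d_k\le d_0L_k$. Put $d_{-1}=0$.

Drafting takes place in *slots* $0,1,2,\dots$, each holding at most one token. A *level-$k$ block* is an interval of slots $[aL_k,(a+1)L_k)$. Blocks of different levels are regarded as distinct. A state $(x,u)$ consists of a prefix and the slot assigned to its next token.

**Nested Verification.** The procedure $\mathrm{Gen}(I,x,u)$ advances a state through the block $I$. For a level-$0$ block $I=\{j\}$ with $u=j$, it draws $v\sim p_{d_0}(\cdot\mid x)$ and returns $(xv,j+1)$. If $u>j$, it returns $(x,u)$. For a block $I=[s,e)$ of level $k\ge1$, it proceeds as follows.

1. **Draft.** Make two independent copies with probability $\delta$, and one otherwise. Each copy starts from $(x,u)$ and applies Gen to the level-$(k-1)$ blocks of $I$ in order.
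2. **Scan.** Scan the new tokens of each copy with $q=p_{d_{k-1}}$ and $p=p_{d_k}$.
3. **Duel.** If there are two copies, select one by (2). Otherwise select the only copy.
4. **Return.** If the selected scan has no break, return that copy's state. Otherwise, delete the tokens after the breaking token. If the breaking token is marked, redraw it from $pm/\langle p,m\rangle$. Return the resulting prefix with $u=e+L_k$.

LoopDuel starts from the empty prefix with $u=0$. It applies Gen to successive level-$K$ blocks until it has at least $n$ tokens, and outputs the first $n$.

**Pipelining.** Time is measured in steps. A level-$k$ block $[s,e)$ *opens* at time $sd_0$ and *closes* at time $(e-1)d_0+d_k$. For $d_{k-1}<r\le d_k$, its positions are evaluated at depth $r$ in step $(e-1)d_0+r$. Its scan and duel take place when it closes.

Until then, later slots are drafted on top of each copy, on the assumption that this copy wins without a break. Step 4 leaves the next level-$k$ block empty after a break, so a wrong assumption never disturbs the timetable. Lemma 6 gives the details.

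## 5 Theoretical Analysis

We first bound the cost of LoopDuel and then show that the bounds have the optimal order. All proofs are in Appendix A.

**Theorem 1 (Cost of LoopDuel).** *There is a universal constant $C$ with the following property. For every $R$, envelope $\psi$ and $0<\varepsilon\le1$, LoopDuel has parameters, depending only on $\psi$ and $\varepsilon$, for which it is lossless on every model. If $n\ge80R/\varepsilon$ and the workload obeys $\psi$, then*

$$\mathsf{Steps}\le\frac{CA}{\varepsilon^3},\qquad\mathsf{Reads}\le\frac{C\Lambda^2}{\varepsilon^3},\qquad\mathsf{Work}\le(1+\varepsilon)R.$$

The bounds do not depend on the vocabulary. Assumption (1) concerns only an average along target sequences, so errors may arrive in bursts and the readouts may have different supports.

**Theorem 2 (Matching Lower Bounds).** *For every envelope $\psi$, length $n$ and vocabulary with $|\mathcal V|\ge R$, there is a workload obeying $\psi$ whose readouts are point masses and on which every lossless decoder has $\mathsf{Work}\ge R$. If the decoder has $\mathsf{Work}\le|\mathcal V|/(8R)$ on this workload, then also*

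$$\mathsf{Steps}\ge A/2,\qquad\mathsf{Reads}\ge\Lambda^2/12.$$

Some restriction on work is necessary, since a decoder could otherwise evaluate every possible sequence in $R$ steps.

Suppose that a step, a read and a cell have prices $c_1,c_2,c_3>0$. For $n\ge80R$ and sufficiently large vocabularies, the two theorems show that the minimax cost per token is

$$\Theta\big(c_1A+c_2\Lambda^2+c_3R\big),$$

with universal constants. One decoder attains this order for all prices. Since $H^2=\mathrm{TV}$ for point masses, the same formula holds when (1) is stated with TV.

For $\psi(r)=\min\{1,\beta r^{-a}\}$ on $1\le r<R$, with $a,\beta>0$ fixed, the optimal orders are as follows.

| Exponent | Steps | Reads | Work |
|---|---|---|---|
| $a>1$ | $1$ | $1$ | $R$ |
| $a=1$ | $\log R$ | $\log^2R$ | $R$ |
| $a<1$ | $R^{1-a}$ | $R^{1-a}$ | $R$ |

LoopSpec's assumption gives $a=\alpha$. Convergence of the logits gives twice the exponent, as the next theorem shows.

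**Theorem 3 (Critical Rate of Logit Convergence).** *Let $p_r=\operatorname{softmax}(z_r)$, without truncation.*

*(a) Fix $\alpha>1/2$, $\beta>0$ and $0<\varepsilon\le1$. Suppose that $\|z_r-z_R\|_\infty^2$, averaged as in (1), is at most $\beta r^{-2\alpha}$. For $n\ge80R/\varepsilon$, LoopDuel has $\mathsf{Work}\le(1+\varepsilon)R$, while $\mathsf{Steps}$ and $\mathsf{Reads}$ are bounded independently of $R$.*

*(b) For $0<\alpha<1/2$, there is a workload on two tokens with $\|z_r-z_R\|_\infty\le r^{-\alpha}$ at every prefix, on which every lossless decoder satisfies*

$$\mathsf{Steps}\ge\frac{R^{1-2\alpha}}{48\ln(32R\cdot\mathsf{Work})}.$$

For comparison, consider a pipeline that holds one draft per position, with law $p_r$ at depth $r$ given the accepted prefix, and restarts the next position whenever that draft changes. The draft changes after depth $r$ with probability at least $\mathrm{TV}(p_r,p_R)$. Such a pipeline therefore takes at least $1+\sum_{r<R}\mathbb E\,\mathrm{TV}(p_r,p_R)$ steps per token. For two tokens with logits $\pm r^{-\alpha}$ and $1/2<\alpha<1$, this is $\Omega(R^{1-\alpha})$, whereas LoopDuel takes $O(1)$.

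**Scope.** We report no experiments, and our constants are too large to predict a speedup at $R=32$. Under greedy decoding $H^2=\mathrm{TV}$, so there is no quadratic gain, and top-$p$ truncation can also reduce the gain. The lower bounds do not cover decoders that inspect the weights or use a drafter trained on the model.

## 6 Conclusion

In the black-box model, two sums over the Hellinger envelope determine the worst-case steps and cache reads of lossless decoding, up to constants, for long outputs and large vocabularies. LoopDuel attains both with nearly the arithmetic of ordinary decoding. For untruncated softmax sampling, logit convergence at any power rate faster than $r^{-1/2}$ leaves arithmetic as the only one of the three costs that grows with depth. Whether the gain survives at current depths is an empirical question.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We need three lemmas. They identify the law of Gen, count its breaks, and justify the pipeline.

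Write $g_l,m_l$ for the functions of Section 4.2 formed from $q=p_{d_{l-1}}$ and $p=p_{d_l}$ at the current prefix. For a level-$k$ block $I=[s,e)$ and a state with $u\ge s$, define a process $\mathrm{Ideal}_k(I,x,u)$ that never discards a token. While $u\in I$, it does the following.

1. Draw $v\sim p_{d_k}(\cdot\mid x)$ and assign it to slot $u$.
2. For each $1\le l\le k$, independently mark $v$ at level $l$ with probability $m_l(v)$. Let $F_l$ be the product of $1+g_l$ over the tokens assigned so far to the level-$l$ block containing $u$, including $v$. Say that $v$ *breaks at level $l$* if it is marked at that level or $|F_l-1|>\kappa$.
3. Append $v$ to $x$. If it has no break, increase $u$ by one. Otherwise set $u=e'+L_l$, where $l$ is its highest break level and $[s',e')$ is its level-$l$ block.

It then returns $(x,u)$.

**Lemma 4.** *$\mathrm{Gen}(I,x,u)$ and $\mathrm{Ideal}_k(I,x,u)$ have the same output law.*

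*Proof.* We use induction on $k$, the case $k=0$ being immediate. Gen uses a copy only through its final state. By induction, we may therefore generate each copy by running $\mathrm{Ideal}_{k-1}$ through the sub-blocks of $I$. Put $q=p_{d_{k-1}}$ and $p=p_{d_k}$.

The *record* of a scanned copy lists its tokens, each with its marks at levels below $k$. It ends at the first level-$k$ break, or at the end of the copy if there is none. If its last token is marked at level $k$, that entire entry is replaced by a symbol $\bot$. Let $\nu$ be the law of this record, and let $\mu$ be the law of the corresponding record of $\mathrm{Ideal}_k$.

Both records are generated one entry at a time. The same deterministic rule decides from the entries when they end, because the two processes assign slots identically until the first level-$k$ break. Given the previous entries, an entry with token $v$ has probability

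$$q(v)(1-m_k(v))\,w\ \text{ under }\nu,\qquad p(v)(1-m_k(v))\,w\ \text{ under }\mu.$$

Here $w$ is the probability of its lower-level marks given $v$, which is the same in both processes. The entry $\bot$ has probabilities $\langle q,m_k\rangle$ and $\langle p,m_k\rangle$.

By (4), corresponding probabilities vanish together. Their ratios are exactly the factors used by the scan, so $\mu=f\nu$. By (5) and (3), the selected record has law $\mu$.

In both procedures, the record determines the output in the same way, except for a token hidden by $\bot$. In $\mathrm{Ideal}_k$, that token has conditional law $pm_k/\langle p,m_k\rangle$. Gen redraws it from this law. ∎

Running $\mathrm{Ideal}_K$ through successive blocks is ordinary sampling from $p_R$, with a slot attached to each token. Consecutive slots differ by at most $2L_K$, so the process reaches $n$ tokens. Hence LoopDuel has the required output law on every model.

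**Lemma 5.** *Under (1), the expected number of level-$k$ breaks among the first $n$ tokens of $\mathrm{Ideal}_K$ is at most $1000\,n\,\psi(d_{k-1})/\kappa^2$.*

*Proof.* Fix a prefix. Write $q=p_{d_{k-1}}$, $p=p_{d_k}$ and $t=p_R$, drop the subscript $k$, and let $h=H^2(t,p)+H^2(t,q)$. Then

$$\|\sqrt t-\sqrt q\|_2^2\le2h,\qquad\|\sqrt p-\sqrt q\|_2^2\le4h.$$

Since $t\le2q+2(\sqrt t-\sqrt q)^2$, every function $0\le w\le1$ satisfies

$$\langle t,w\rangle\le2\langle q,w\rangle+4h.\tag{6}$$

*Marks.* Outside $S$ we have $p+q\le3|p-q|/\kappa$. Combining this with $(p-q)^2\le2(p+q)(\sqrt p-\sqrt q)^2$ gives

$$\Delta:=\sum_{v\notin S}|p(v)-q(v)|\le24h/\kappa.$$

Both $q(S^c)$ and $\theta$ are at most $\Delta/\kappa$. By (6), the probability of a mark is therefore

$$\langle t,m\rangle\le100h/\kappa^2.\tag{7}$$

*Exits from the band.* On $S$ we have $qg^2\le6(\sqrt p-\sqrt q)^2$. Thus $\langle q,g^2\rangle\le24h$, and (6) gives $\langle t,g^2\rangle\le52h$. Also $|\langle q,g\rangle|=|p(S)-q(S)|\le\Delta$. By Cauchy–Schwarz,

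$$|\langle t-q,g\rangle|\le\|\sqrt t-\sqrt q\|_2\sqrt{2\langle t+q,g^2\rangle}\le18h.$$

Hence $|\langle t,g\rangle|\le42h/\kappa$.

Let $F$ be the level-$k$ product just before the next token, with $F=1$ in a new block. It is determined by the earlier tokens and marks. A token that breaks at level $k$ is the last token of its level-$k$ block, so $|F-1|\le\kappa$. The conditional expected increase of $(F-1)^2$ at the next token is therefore

$$2(F-1)F\langle t,g\rangle+F^2\langle t,g^2\rangle\le168h+208h.\tag{8}$$

Summed over the first $n$ tokens, the increments telescope within each block to its last value of $(F-1)^2$. This value is nonnegative, and it exceeds $\kappa^2$ in a block with an exit.

By (7) and (8), the expected number of breaks is at most $476/\kappa^2$ times the sum of $\mathbb E h$ over the $n$ prefixes. These prefixes have the target law, so (1) bounds that sum by $2n\psi(d_{k-1})$. ∎

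**Lemma 6.** *LoopDuel can be executed on the timetable of Section 4.3. Let $j_n$ be the slot of its $n$th output token, and put $J=(\lfloor j_n/L_K\rfloor+2)L_K$ and $\rho=(1+\delta)^2$. The expected total numbers of steps, reads and cells are at most $\mathbb EJ$ times, respectively,*

$$d_0,\qquad\sum_{k=0}^K\frac{d_k}{L_k},\qquad\sum_{k=0}^K(d_k-d_{k-1})\rho^{K-k+1}.$$

*Proof.* Draw the tree of recursive calls in advance, with independent random numbers for each call. Its shape depends only on the coins that choose between one and two copies. When events coincide, process closings before openings.

The timetable has two properties. First, every higher-level block containing an open block is open. Second, since $d_k\le d_0L_k$, a level-$k$ block $[s,e)$ closes before slot $e+L_k$ opens. In particular, at most two blocks of each level are open.

*Execution.* A *scenario* chooses, from the top level down, one copy for each open block of positive level. Its *branch* is obtained by running the sequential procedure through the slots opened so far. Calls for closed blocks are executed in full. For an open block, only the chosen copy is executed, without a scan. The *position* of a nonempty slot in a branch is the prefix from which that slot drafts. In each step, the decoder evaluates the scheduled positions of all branches, reusing cells it already knows.

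We claim that the decoder always knows all branches, and that every position in a branch has received every depth scheduled for it so far. Opening a block of positive level only duplicates branches. Opening a slot adds at most one position to each branch, and closing it draws a token from a known readout.

Now let a level-$k$ block $[s,e)$ close, with $k\ge1$, and fix a scenario for the remaining open blocks. The copies of the closing call appear in existing branches and have received depth $d_k$. The decoder can therefore scan them and select one. If the selected copy has no break, the new branch is an existing branch. Otherwise the call returns $u=e+L_k$, which exceeds every opened slot. The new branch is then an existing branch cut after the break, with its last token possibly redrawn. Neither case creates a position, which proves the claim.

The timetable gives each position its depths in strictly increasing steps. It gives a fixed depth to earlier slots no later than to later slots. Both dependencies of Section 3.1 therefore hold.

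*Steps and reads.* The level-$K$ block containing token $n$ closes before slot $J$ opens, so there are at most $d_0J$ steps. Each depth in $(d_{k-1},d_k]$ is used in one step per level-$k$ block. This gives the bound on reads.

*Work.* Consider the step in which slot $j$ receives a depth in $(d_{k-1},d_k]$. Its position depends only on the choices at open blocks of positive level that begin at or before $j$. Call this set $\mathcal O$. It is fixed by the timetable and contains the ancestors of its members. All blocks of level below $k$ that begin by $j$ have closed, so $|\mathcal O|\le2(K-k+1)$.

A labelling of $\mathcal O$ by $\{1,2\}$ with $i$ twos is an available choice of copies with probability $\delta^i$. The expected number of available choices is thus

$$(1+\delta)^{|\mathcal O|}\le\rho^{K-k+1}.$$

If $j$ lies in level-$K$ block number $a$, this count depends only on coins in blocks $a-1$ and $a$. The event $j<J$ says that blocks $0,\dots,a-2$ produce fewer than $n$ tokens, so it is independent of those coins. Summing over slots and depths proves the last bound. ∎

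*Proof of Theorem 1.* Set

$$\delta=\varepsilon/20,\qquad\lambda=5\cdot10^5/\delta^3,\qquad d_0=\min\{R,\lceil\lambda A\rceil\}.$$

If $d_0=R$, take $K=0$. This is ordinary decoding, which meets the bounds because $R\le\lceil\lambda A\rceil$ and $A\le\Lambda^2$.

Otherwise let $d_k=\min\{R,2^kd_0\}$, and let $K$ be the first index with $d_K=R$. For $k\ge1$, write $\psi_k=\psi(d_{k-1})$, and let $L_k$ be the least power of two that is at least

$$\max\left\{2^k,\ \min\left\{R,\ \frac{\sqrt{d_k/\psi_k}}{\lambda\Lambda}\right\}\right\}.$$

The inner minimum is $R$ when $\psi_k=0$. These lengths are non-decreasing, with $d_k\le d_0L_k$ and $L_K\le2R$. Losslessness follows from Lemmas 4 and 6.

The integer ranges $d_{k-1}/2<r\le d_{k-1}$ are disjoint. Each has at least $d_{k-1}/2$ elements, and $\psi(r-1)\ge\psi_k$ on it. Using $d_k\le2d_{k-1}$, we obtain

$$\sum_{k\ge1}d_{k-1}\psi_k\le2A,\qquad\sum_{k\ge1}\sqrt{d_k\psi_k}\le3\Lambda.$$

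Consequently,

$$\sum_{k\ge1}L_k\psi_k\le\sum_{k\ge1}2^k\psi_k+\frac2{\lambda\Lambda}\sum_{k\ge1}\sqrt{d_k\psi_k}\le\frac{10}\lambda,\tag{9}$$

$$\sum_{k\ge1}\frac{d_k}{L_k}\le\sum_{k\ge1}\frac{d_k}R+\lambda\Lambda\sum_{k\ge1}\sqrt{d_k\psi_k}\le3+3\lambda\Lambda^2.\tag{10}$$

The variable $J$ is determined by the outputs of the level-$K$ calls. By Lemma 4, we may compute its expectation in $\mathrm{Ideal}_K$. There a token advances the slot by one if it has no break, and by at most $2L_k$ if its highest break level is $k$. Lemma 5 and (9) give

$$\mathbb EJ\le n+\frac{2000n}{\kappa^2}\cdot\frac{10}\lambda+2L_K\le(1+\delta)n+4R\le(1+2\delta)n.$$

Lemma 6 and (10) now yield $\mathsf{Steps}=O(\lambda A)$ and $\mathsf{Reads}=O(\lambda\Lambda^2)$.

For the work, use $d_{K-i}\le2^{1-i}R$ for $i\ge1$ and sum by parts:

$$\sum_{k=0}^K(d_k-d_{k-1})\rho^{K-k+1}\le\rho R+(\rho-1)R\sum_{i\ge1}2^{1-i}\rho^i=\frac{\rho^2}{2-\rho}R.$$

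The function $(1+2\delta)\rho^2/(2-\rho)$ is convex in $\delta\in[0,1/20]$, since its power series has nonnegative coefficients. It equals $1$ at $0$ and is below $2$ at $1/20$. It is therefore at most $1+20\delta=1+\varepsilon$. ∎

### A.2 Proof of Theorem 2

**Lemma 7.** *A lossless decoder almost surely evaluates $(x,R)$ for every proper prefix $x$ of its output. In particular, $\mathsf{Work}\ge R$.*

*Proof.* Otherwise there are a model, a prefix $x$ and a token $v$ such that, with positive probability, the output begins with $xv$ and $(x,R)$ is not evaluated. Change $p_R(\cdot\mid x)$ so that $v$ has probability zero. Those runs are unchanged, which contradicts losslessness on the new model. ∎

**The workload.** Define the non-increasing sequence

$$\pi_r=\sum_{s=r}^R\frac{\psi(s-1)-\psi(s)}s.$$

Summation by parts gives

$$\psi(r-1)=r\pi_r+\sum_{s>r}\pi_s.\tag{11}$$

Thus $\pi$ is a probability distribution with $\sum_{s>r}\pi_s\le\psi(r)$. Summing (11) over $r$ shows that its mean is $(A+1)/2$.

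Consider the norm $\|y\|=\sum_r\big(y_r^2+r^{-1}\sum_{s>r}y_s^2\big)^{1/2}$. On the indicator of $\{1,\dots,j\}$, it equals $\sum_{r\le j}\sqrt{j/r}\le2j$. The vector $\sqrt\pi$ is a nonnegative combination of these indicators. By (11) and the triangle inequality,

$$\Lambda=\|\sqrt\pi\|\le2\sum_r\sqrt{\pi_r}.\tag{12}$$

Put $\Pi_r=\sum_{s\le r}\pi_s$ and $\eta_r=\pi_r/\Pi_r$, so that $\eta_1=1$. Let $M=\lfloor|\mathcal V|/R\rfloor$, and identify a subset of the vocabulary with $\{1,\dots,R\}\times\{1,\dots,M\}$.

Independently declare each cell $(x,r)$ *fresh* with probability $\eta_r$. A fresh cell predicts the token $(r,U)$, with $U$ independent and uniform. Any other cell repeats the prediction at depth $r-1$. Each readout is the point mass at its prediction.

The last fresh depth $D(x)$ has law $\pi$. The same holds at each prefix $X_{<i}$ of the target sequence, since that prefix depends only on cells of shorter prefixes. As $H^2(p_r,p_R)=\mathbf 1\{D(x)>r\}$, the workload obeys $\psi$.

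**Guessing rarely helps.** The *current path* starts at the empty prefix and follows the deepest evaluated prediction at each prefix. It ends at the first prefix with no evaluated cell. A replaced prediction never recurs, so a prefix that leaves the path never returns.

Call an evaluated cell *regular* if its prefix is on the current path at the start of its step. Call it *lucky* if it is not regular but its prefix later joins the path.

For a non-regular cell, let $x$ be its last ancestor on the path and $v$ the next token of its prefix. It can be lucky only if a cell at $x$ that is not yet evaluated is fresh and predicts $v$. The token $v$ specifies the depth of that cell, so this has conditional probability at most $1/M$. Let $n\ell_r$ be the expected number of lucky cells of depth $r$. The assumption on work gives

$$\sum_r\ell_r\le\mathsf{Work}/M\le1/4.$$

**Steps.** Consider the cells $(X_{<i},r)$ with $i\le n$ and $r\le D(X_{<i})$. Their expected number is $n(A+1)/2$. By Lemma 7, each is evaluated and is regular or lucky.

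A step contains at most one regular cell of this kind. Indeed, it cannot contain two depths of one prefix. Moreover, a later target prefix lies on the path only after each earlier one has reached its last fresh depth. Hence

$$\mathsf{Steps}\ge(A+1)/2-1/4\ge A/2.$$

**Reads.** Order the regular depth-$r$ cells of a step along the path. Call one *kept* if none of the earlier ones is fresh. Let $nN_r$ and $nG_r$ be the expected numbers of regular and kept cells of depth $r$. Let $nb_r$ be the expected number of steps that contain a regular cell of depth $r$.

The prefix of a regular cell that is not kept leaves the path forever. Therefore, if $(x,r+1)$ is regular, then $(x,r)$ was kept or lucky. The $n$ cells required by Lemma 7 are also kept or lucky. Setting $N_{R+1}=1$, we obtain

$$N_{r+1}\le G_r+\ell_r,\qquad G_r\le N_r.$$

It follows that $G_r\ge3/4$ for all $r$, and hence

$$1/N_{r+1}\ge1/G_r-2\ell_r.\tag{13}$$

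Among $L$ regular depth-$r$ cells in a step, the conditional expected number kept is $\omega(L)=\sum_{i=0}^{L-1}(1-\eta_r)^i$. By concavity of $\omega$,

$$L-\omega(L)=\eta_r\sum_{i=0}^{L-1}\omega(i)\ge\eta_r\,\omega(L)\frac{L-1}2.$$

Thus $\omega(L)\le L/(1-\eta_r/2+\eta_rL/2)$, and the right side is concave in $L$. Jensen's inequality over the steps counted by $b_r$ gives

$$\frac1{G_r}\ge\frac{1-\eta_r/2}{N_r}+\frac{\eta_r}{2b_r}.$$

Combine this with (13), multiply by $\Pi_r$, and use $\Pi_r(1-\eta_r)=\Pi_{r-1}$:

$$\frac{\Pi_r}{N_{r+1}}\ge\frac{\Pi_{r-1}}{N_r}+\frac{\pi_r}{2b_r}-2\ell_r.$$

Summing over $r$ yields $\sum_r\pi_r/b_r\le3$. By Cauchy–Schwarz and (12),

$$\mathsf{Reads}\ge\sum_rb_r\ge\frac13\Big(\sum_r\sqrt{\pi_r}\Big)^2\ge\frac{\Lambda^2}{12}.\qquad∎$$

### A.3 Proof of Theorem 3

**(a)** Put $w=z_R-z_r$ and $q_s=\operatorname{softmax}(z_r+sw)$. Then

$$\frac d{ds}\sqrt{q_s}=\frac12\sqrt{q_s}\,\big(w-\langle q_s,w\rangle\big),$$

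which has Euclidean norm at most $\|w\|_\infty/2$. Integrating over $0\le s\le1$ gives $H^2(p_r,p_R)\le\|w\|_\infty^2/8$. The workload therefore obeys the envelope with $\psi(r)=\min\{1,\beta r^{-2\alpha}/8\}$ for $1\le r<R$. For $\alpha>1/2$, both $A$ and $\Lambda$ are bounded independently of $R$, and Theorem 1 applies.

**(b)** We adapt to pipelines the single-call limit of logarithmic budget over KL divergence (see Pan, 2026), and give the argument in full.

Let $\mathcal V=\{-1,1\}$ and $\zeta=R^{-\alpha}/2$. Give each prefix an independent uniform sign $\sigma_x$. Set $z_r=0$ for $r<R$ and $z_R(v\mid x)=\ln(1+\zeta\sigma_xv)$. Then $\|z_r-z_R\|_\infty\le2\zeta\le r^{-\alpha}$. We may assume that $\mathsf{Work}$ is finite.

For $j\ge0$, let $U_j$ be the set of prefixes whose depth-$1$ cell is evaluated within the first $jR+1$ steps. Put $U_{-1}=\varnothing$ and $B_j=U_j\setminus U_{j-1}$. A sign seen within the first $jR$ steps belongs to a prefix in $U_{j-1}$. Hence $B_j$ is determined by the decoder's random numbers and the signs on $U_{j-1}$. By induction on $j$, conditionally on this information the signs on $B_j$ are independent and uniform.

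For a sequence $y$, define

$$Q_j(y)=\prod_{i:\,y_{<i}\in B_j}(1+\zeta\sigma_{y_{<i}}y_i).$$

A nonempty product is specified by its last prefix and the token that follows it. There are thus at most $1+2|B_j|$ such products, each with conditional mean one. Bounding $Q_j(X)$ by their sum and applying Jensen's inequality gives, for the output $X$,

$$\mathbb E\ln Q_j(X)\le\mathbb E\ln(1+2|B_j|).$$

By Lemma 7, every proper prefix of $X$ belongs to some $B_j$. Since $X$ has the target law, $\sum_j\mathbb E\ln Q_j(X)$ is $n$ times the KL divergence of a $\mathrm{Bernoulli}((1+\zeta)/2)$ law from a fair coin. By Pinsker's inequality, it is at least $n\zeta^2/2$.

A run takes $T\ge R$ steps and has at most $T/R+2\le3T/R$ nonempty sets $B_j$. For any $b\ge1$, we have $\ln(1+2|B_j|)\le\ln b+2|B_j|/b$. Summing over the nonempty sets and dividing by $n$ gives

$$\frac{\zeta^2}2\le\frac{3\,\mathsf{Steps}}R\ln b+\frac{2\,\mathsf{Work}}b.$$

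Take $b=8\,\mathsf{Work}/\zeta^2$, which is at most $32R\cdot\mathsf{Work}$. Then

$$\mathsf{Steps}\ge\frac{R\zeta^2}{12\ln b}\ge\frac{R^{1-2\alpha}}{48\ln(32R\cdot\mathsf{Work})}.\qquad∎$$
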